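# Learning Reversible Networks Exactly from Two Frequencies by Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study passive learning of a network of agents that run linear updates under mutually uncorrelated noises with unknown, unequal spectra. The Wiener filter phase test of Talukdar et al. recovers the topology only outside an exceptional set, and this set contains ordinary average consensus networks. We prove that one semidefinite program, built from the output spectrum at two frequencies, returns the topology and link weights of every reversible network with eigenvalues in $(-1,1]$. There are no exceptional cases, and the row sums of the weights may be arbitrary and unknown. One frequency is not enough, and the error of the method is linear in the error of the estimated spectra. A second program treats nonreversible and directed networks, using a number of frequencies that depends only on a spectral gap.

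## I. INTRODUCTION

In a consensus protocol, each agent repeatedly replaces its state by a weighted sum of the states it receives. Communication noise keeps the states fluctuating, so an observer may try to infer who talks to whom without disturbing the network. The observer usually knows neither the weights nor the noise. When agents forget part of their state or follow a fixed leader, even the row sums of the weights are unknown.

Materassi and Salapaka [4] showed that non causal Wiener filtering returns the true links together with spurious two hop links. Talukdar et al. [1] prune the links whose Wiener filter has phase $\pi$ at every frequency, and [2] extends this test to higher order agents. Both results exclude the networks in which a true link has that phase. The finite sample guarantee of [3] needs the Wiener filter of each true link to have a nonzero imaginary part. For strictly causal links and rational spectra, Granger filtering gives the exact graph [4], but it factorizes the spectrum over the whole unit circle. Shahrampour and Preciado [5] work at one frequency. Their passive method for symmetric weights needs identical noise spectra and a known eigenpair. The convex estimator of [6] needs the input spectrum to be known, and the blind identification theorem of [7] needs the input spectra to be distinct.

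This article removes the exceptional cases of [1] without any of these assumptions.

- For reversible weights, which include all symmetric weights, a semidefinite program recovers the network from the spectrum at $\omega$ and $\pi-\omega$, for any $\omega\in[\pi/4,\pi/2)$ (Theorem 5.1). It has an explicit error bound (Theorem 5.2).
- Neither the number two nor the endpoint $\pi/4$ can be lowered, and reversibility cannot be dropped (Theorem 7.1).
- Every network of the type in [1] with spectral radius at most one, reversible or not, is recovered by a second semidefinite program. It uses $O(h^{-1}\log(2/h))$ frequencies, where $h$ is a lower bound on a singular value gap. Given $h$, this number is independent of the network size, the noise and the smallest weight (Theorem 6.1).

Lifting vectors to positive semidefinite matrices is a standard device [8], and complementarity for skew-symmetric systems goes back to Tucker [9]. The main new ingredient is a phase inequality between two frequencies, Lemma 5.1.

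Sections II and III give the definitions and the model. Section IV passes from Wiener filters to residuals. Section V presents the main theorem and the learning algorithm, and Section VI treats general weights. Sharpness is proved in Section VII, and Section VIII concludes.

## II. PRELIMINARIES

We write $\hat j=\sqrt{-1}$ and denote the coordinate vectors by $e_i$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle U,V\rangle=\operatorname{tr}(U^TV)$. Imaginary parts are taken entrywise, and $\operatorname{sym}U=(U+U^T)/2$. A real matrix $Z\succeq0$ is a finite sum $\sum_b bb^T$ over real vectors $b$, which we call *factors* of $Z$.

*Definition 1 (Reversible):* A real matrix $A$ is reversible if $S=\Sigma A\Sigma^{-1}$ is symmetric for some $\Sigma=\operatorname{diag}(\sigma_j)$ with all $\sigma_j>0$.

Symmetric weights, equal-neighbor weights, and arbitrary positive weights on an undirected tree are all reversible.

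*Definition 2 ($\gamma$-contractive):* Let $0<\gamma<1$. A real matrix $A$ is $\gamma$-contractive if, for some positive diagonal $\Sigma$, the matrix $S=\Sigma A\Sigma^{-1}$ is orthogonally similar to $I\oplus S_0$ with $\|S_0\|\le\gamma$. Either block may be absent.

## III. CONSENSUS DYNAMICS

The states $X=[x_1,\dots,x_m]^T$ of $m$ agents obey

$$X(k+1)=AX(k)+P(k).\tag{1}$$

Node $j\ne i$ is a *neighbor* of $i$ if $a_{ij}\neq0$. The components of $P$ are real, zero mean, mutually uncorrelated, wide sense stationary processes with spectral densities $\phi_j$. We assume that each $\phi_j$ is finite and positive at the sampled frequencies, which lie in $(0,\pi)$. Nothing is required at other frequencies. The data are the values of

$$\Phi(z)=(zI-A)^{-1}\operatorname{diag}(\phi_j(z))\,(zI-A)^{-*},\qquad z=e^{\hat j\omega},\tag{2}$$

at the sampled frequencies. Note that $\Phi(\bar z)=\overline{\Phi(z)}$.

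If $A$ is stable, $\Phi$ is the steady state power spectral density of $X$. We also allow a semisimple eigenvalue $1$, as in average consensus. The filter $(z-1)(zI-A)^{-1}$ is then stable, and $|z-1|^2\Phi(z)$ is the spectrum of the increments $X(k+1)-X(k)$.

The next lemma shows that Definition 2 covers the weights of [1] whenever the dynamics do not grow exponentially.

*Lemma 3.1:* Let $A$ be nonnegative, with positive diagonal, symmetric zero pattern and spectral radius at most one. Then $A$ is $\gamma$-contractive for some $\gamma<1$. In particular, if $A$ is reversible, its eigenvalues lie in $(-1,1]$.

*Proof:* We may treat each connected component separately. By the Perron–Frobenius theorem [10], the spectral radius $\lambda$ has positive left and right eigenvectors $u$ and $w$. Put $\sigma_j=\sqrt{u_j/w_j}$ and $v_j=\sqrt{u_jw_j}$. Then $Sv=S^Tv=\lambda v$, so $S$ preserves $v^\perp$.

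The nonnegative matrix $S^TS$ is irreducible, because $S$ is irreducible with positive diagonal. It has the positive eigenvector $v$, so $\lambda^2$ is its largest eigenvalue and is simple. Hence the norm of $S$ on $v^\perp$ is less than $\lambda\le1$. ∎

## IV. FROM WIENER FILTERS TO RESIDUALS

Let $K=\Phi^{-1}$. The Wiener filter that estimates $x_j$ from the other states has entries $W_{ji}=-K_{ji}/K_{jj}$ and error spectrum $1/K_{jj}$. Our data are therefore the Wiener filters and their error spectra at the sampled frequencies. The following example shows that the phase test can fail in a simple setting.

*Example 1:* Take $m=4$ and unit white noise. Let $a_{13}=a_{31}=a_{24}=a_{42}=0.1$, and let all other entries be $0.3$. This matrix is symmetric and doubly stochastic. We have $K=I+A^2-2A\cos\omega$, so

$$K_{13}=0.24-0.2\cos\omega>0 .$$

Thus $W_{13}$ has phase $\pi$ at every frequency, and the test of [1], [2] deletes a true link. The failure persists under small symmetric, doubly stochastic changes of the weights. All the Wiener filters are real, so the hypothesis of [3] fails too.

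We will test candidate update rules instead of individual links. A *candidate* for node $i$ is a vector $b=(b_0,\dots,b_m)^T\in\mathbb R^{m+1}$. Its residual is $b_0x_i(k+1)-\sum_{l\ge1}b_lx_l(k)$. The true rule is $\alpha_i=(1,a_{i1},\dots,a_{im})^T$. Define

$$H_i(z)=\begin{bmatrix}ze_i^T\\-I\end{bmatrix},\qquad C_{ij}(z)=H_i(z)\Phi(z)H_j(z)^*,\qquad c_{ij}(b,b';z)=b^TC_{ij}(z)b'.$$

The number $c_{ij}$ is the cross spectrum of two residuals and is computed from the data. Since $\Phi$ is Hermitian,

$$c_{ji}(b',b;z)=\overline{c_{ij}(b,b';z)}.\tag{3}$$

*Definition 3 (Exact candidate):* A candidate $b$ is exact for node $i$ if $b_j=b_0a_{ij}$ for every $j\neq i$, and also for $j=i$ when $i$ has a neighbor.

The self weight of a node with no neighbor is left out because it can be absorbed into that node's noise spectrum.

Fix a node $i$, a candidate $b$, and a positive diagonal $\Sigma$. Put $S=\Sigma A\Sigma^{-1}$ and

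$$\delta_j=\frac{b_0a_{ij}-b_j}{\sigma_j},\qquad y(z)=(zI-S^T)^{-1}\delta,\qquad Y(z)=y(z)e_i^T-e_iy(z)^T,$$

$$L_1=\delta e_i^T-e_i\delta^T,\qquad L_0=S^Te_i\delta^T-\delta e_i^TS .$$

*Lemma 4.1:* For $j\neq i$,

$$c_{ij}(b,\alpha_j;z)=\sigma_j\phi_j(z)\,y_j(z).\tag{4}$$

Moreover,

$$(zI-S^T)\,Y(z)\,(zI-S)=zL_1+L_0,\tag{5}$$

$$\operatorname{tr}\big[Y(z)Y(z')^T\big]=2\sum_{j\ne i}y_j(z)y_j(z'),\tag{6}$$

and $b$ is exact if and only if $L_0=L_1=0$.

*Proof:* We have $\alpha_j^TH_j=e_j^T(zI-A)$ and $b^TH_i=b_0e_i^T(zI-A)+\delta^T\Sigma$. By (2),

$$c_{ij}(b,\alpha_j;z)=\phi_j(z)\big[b_0e_i^T+\delta^T(zI-S)^{-1}\Sigma\big]e_j,$$

which gives (4). Identity (5) follows from $(zI-S^T)y=\delta$. The only possibly nonzero entries of $Y$ are $Y_{ji}=-Y_{ij}=y_j$ with $j\ne i$, which gives (6).

Finally, $L_1=0$ means $\delta=\delta_ie_i$. In that case $L_0=0$ means $\delta_iS_{ij}=0$ for all $j\neq i$. ∎

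## V. EXACT RECOVERY FROM TWO FREQUENCIES

In this section $A$ is reversible with eigenvalues $\lambda_k\in(-1,1]$, and $\Sigma$ is as in Definition 1. Fix $\omega\in[\pi/4,\pi/2)$ and let $z_0=e^{\hat j\omega}$. The matrix $\Phi(-z_0)$ is the conjugate of the spectrum at frequency $\pi-\omega$.

The next lemma compares any candidate with the true rules of the other nodes. It shows that a weighted sum of phase differences between the two frequencies always has the same sign.

*Lemma 5.1:* For every node $i$ and candidate $b$,

$$Q_i(b):=\operatorname{Im}\sum_{j\neq i}y_j(z_0)\,y_j(-z_0)\ \ge\ 0,$$

with equality if and only if $b$ is exact.

*Proof:* Work in a real orthonormal eigenbasis of $S$, and let $u_{kl}$ and $v_{kl}$ be the entries of $L_1$ and $L_0$ in this basis. By (5), the entries of $Y(z)$ are

$$\frac{u_{kl}z+v_{kl}}{(z-\lambda_k)(z-\lambda_l)}.\tag{7}$$

Put $w=z_0^2$. The trace in (6) is unchanged by the change of basis, so

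$$Q_i(b)=\frac12\operatorname{Im}\sum_{k,l}\frac{v_{kl}^2-wu_{kl}^2}{(\lambda_k^2-w)(\lambda_l^2-w)} .$$

Multiply each numerator and denominator by $(\lambda_k^2-\bar w)(\lambda_l^2-\bar w)$. Using $\sin4\omega=2\sin2\omega\cos2\omega$, we obtain

$$Q_i(b)=\frac{\sin2\omega}{2}\sum_{k,l}\frac{(1-\lambda_k^2\lambda_l^2)\,u_{kl}^2+(\lambda_k^2+\lambda_l^2-2\cos2\omega)\,v_{kl}^2}{|\lambda_k^2-w|^2\,|\lambda_l^2-w|^2}.\tag{8}$$

Here $\sin2\omega>0$ and $\cos2\omega\le0$, so every term is nonnegative.

If $\lambda_k\neq\lambda_l$, both coefficients in the numerator are positive. If $\lambda_k=\lambda_l=\lambda$, the definitions of $L_0$ and $L_1$ give $v_{kl}=-\lambda u_{kl}$, and the numerator equals $|\lambda^2-w|^2u_{kl}^2$. In both cases the term vanishes exactly when $u_{kl}=v_{kl}=0$. Lemma 4.1 completes the proof. ∎

Let $Z=(Z_1,\dots,Z_m)$ consist of real symmetric matrices with rows and columns indexed by $0,\dots,m$. Define the linear maps

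$$\mathcal M_i(Z)=\operatorname{sym}\operatorname{Im}\sum_{j\ne i}C_{ij}(z_0)\,Z_j\,C_{ij}(-z_0)^T .\tag{9}$$

They depend only on the data at the two frequencies. In particular, $\Sigma$ need not be known.

*Theorem 5.1:* Let $A$ be reversible with eigenvalues in $(-1,1]$, and let $\omega\in[\pi/4,\pi/2)$. The semidefinite system

$$Z_i\succeq0,\qquad (Z_i)_{00}\ge1,\qquad \mathcal M_i(Z)\succeq0,\qquad i=1,\dots,m,\tag{10}$$

is feasible. Every solution satisfies

$$a_{ij}=(Z_i)_{0j}\big/(Z_i)_{00}\tag{11}$$

for all $j\ne i$, and also for $j=i$ when $i$ has a neighbor.

*Proof:* Write $[Z,Z']=\sum_i\langle Z_i,\mathcal M_i(Z')\rangle$. If $Z_i=b^i(b^i)^T$ and $Z'_j=d^j(d^j)^T$, then

$$[Z,Z']=\sum_{i\neq j}\operatorname{Im}\big[c_{ij}(b^i,d^j;z_0)\,c_{ij}(b^i,d^j;-z_0)\big].$$

By (3), exchanging $Z$ and $Z'$ conjugates each product. Bilinearity then gives

$$[Z,Z']=-[Z',Z]\quad\text{for all }Z,Z'.\tag{12}$$

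Define

$$Z_j^\star=\frac{\alpha_j\alpha_j^T}{\sigma_j^2\,\phi_j(z_0)\,\phi_j(-z_0)} .$$

By (4), $b^T\mathcal M_i(Z^\star)b=Q_i(b)$. Lemma 5.1 shows that a large positive multiple of $Z^\star$ solves (10).

Now let $Z$ be any solution. Summing over the factors $b$ of each $Z_i$ gives

$$\sum_i\sum_bQ_i(b)=[Z,Z^\star]=-\sum_j\langle Z_j^\star,\mathcal M_j(Z)\rangle\le0 .$$

By Lemma 5.1, every factor of $Z_i$ is exact. Hence $(Z_i)_{0j}=\sum_bb_0b_j=a_{ij}(Z_i)_{00}$ for the stated $j$. ∎

*Remark 1:* The weights may be negative or arbitrarily small, and the graph may be dense or disconnected. The noise spectra may be equal or different. In particular, the theorem recovers the network of Example 1.

*Learning Algorithm*

With estimated spectra, we relax the last constraint in (10). For definiteness we take $\omega=\pi/3$.

**Algorithm 1** Network Learning from Two Frequencies

**Input:** time series of the states, trace bound $R$, threshold $\rho$
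**Output:** weights $\hat a_{ij}$ and link set $\hat{\mathcal E}$

1. Compute Hermitian estimates $\hat\Phi(\pm z_0)$, and form $\hat{\mathcal M}_i$ from them as in (9).
2. Minimize $t$ subject to $Z_i\succeq0$, $(Z_i)_{00}\ge1$, $\operatorname{tr}Z_i\le R$ and $\hat{\mathcal M}_i(Z)+tI\succeq0$ for all $i$.
3. Set $\hat a_{ij}=(Z_i)_{0j}/(Z_i)_{00}$.
4. Return $\hat{\mathcal E}=\{(i,j):i\ne j,\ |\hat a_{ij}|>\rho\}$.

Step 2 has $O(m^3)$ scalar unknowns and $2m$ matrix inequalities of order $m+1$, so standard interior point methods apply [8].

To state the guarantee, choose units and scale $\Sigma$ so that $1\le\phi_j(\pm z_0)\le\kappa$ and $1\le\sigma_j\le\nu$. Let $\theta\in(0,1]$ be such that $\lambda_k^2\le1-\theta$ for every eigenvalue $\lambda_k\neq1$.

*Theorem 5.2:* Suppose $\|\hat\Phi(\pm z_0)-\Phi(\pm z_0)\|\le\varepsilon$ and $R\ge2\nu^4\kappa^2$. Then every minimizer in Algorithm 1 satisfies

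$$\Big(\sum_{i\ne j}(\hat a_{ij}-a_{ij})^2\Big)^{1/2}\le\frac{154\,\nu^2\sqrt{mR}}{\theta}\;\varepsilon .$$

If the right side is less than $\rho$ and all link weights have modulus at least $2\rho$, then $\hat{\mathcal E}$ is the true link set.

*Proof:* Fix $i$ and $b$, and put

$$n^2=\tfrac12\big(\|L_1\|_F^2+\|L_0\|_F^2\big)\ \ge\ \sum_{j\ne i}\delta_j^2 .$$

At $\omega=\pi/3$, each denominator in (8) is at most $9$. Each numerator is at least $\theta(u_{kl}^2+v_{kl}^2)$, where for $\lambda_k=\lambda_l=1$ we use $v_{kl}=-u_{kl}$. For $z=\pm z_0$ we also have $|z-\lambda_k|^2\ge\frac34$ and $|uz+v|^2\le\frac32(u^2+v^2)$ for real $u,v$. Thus (6)–(8) give

$$Q_i(b)\ge\frac{\theta n^2}{11},\qquad \sum_{j\ne i}|y_j(\pm z_0)|^2\le3n^2 .$$

When $\hat\Phi$ replaces $\Phi$, the term $y_j$ in (4) acquires the error

$$\frac{b^TH_i(\hat\Phi-\Phi)(zI-A)^*e_j}{\sigma_j\phi_j}.$$

Since $\|b^TH_i\|\le\sqrt2\|b\|$ and $\|zI-A\|\le2\nu$, the vector of these errors has norm at most $\eta=\sqrt8\,\nu\varepsilon\|b\|$. Therefore

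$$b^T\hat{\mathcal M}_i(Z^\star)b\ \ge\ \frac{\theta n^2}{11}-2\sqrt3\,n\eta-\eta^2\ \ge\ \frac{\theta n^2}{22}-\frac{67\eta^2}{\theta}.$$

With $t_0=536\,\nu^2\varepsilon^2/\theta$, this yields

$$b^T\hat{\mathcal M}_i(Z^\star)b\ \ge\ \frac{\theta}{22\nu^2}\sum_{j\neq i}(b_0a_{ij}-b_j)^2-t_0\|b\|^2.\tag{13}$$

We have $(Z_j^\star)_{00}\ge(\nu\kappa)^{-2}$ and $\operatorname{tr}Z_j^\star\le1+\|A\|^2\le2\nu^2$. Hence $\nu^2\kappa^2(Z^\star,t_0)$ is feasible in Step 2, and a minimizer $(Z,t)$ has $t\le\nu^2\kappa^2t_0$. Identity (12) also holds for $\hat{\mathcal M}$, because $\hat\Phi$ is Hermitian. It follows that

$$\sum_i\langle Z_i,\hat{\mathcal M}_i(Z^\star)\rangle=-\sum_j\langle Z_j^\star,\hat{\mathcal M}_j(Z)\rangle\le t\sum_j\operatorname{tr}Z_j^\star\le t_0mR .$$

By the Cauchy–Schwarz inequality, the factors of $Z_i$ satisfy

$$\sum_b(b_0a_{ij}-b_j)^2\ge(Z_i)_{00}\,(a_{ij}-\hat a_{ij})^2\ge(a_{ij}-\hat a_{ij})^2.$$

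Summing (13) over all nodes and factors now gives

$$\frac{\theta}{22\nu^2}\sum_{i\ne j}(\hat a_{ij}-a_{ij})^2\le2t_0mR .$$

The bound follows because $44\cdot536<154^2$. The statement about $\hat{\mathcal E}$ is immediate. ∎

## VI. NETWORKS THAT ARE NOT REVERSIBLE

Now let $A$ be any $\gamma$-contractive matrix, with $\gamma$ known and $\Sigma$ as in Definition 2. We replace Lemma 5.1 by a finite grid version of the separation into causal and anticausal parts that underlies spectral factorization.

Put $h=1-\gamma$ and $s=(1+\gamma)/2$. Choose an odd integer $r\ge1$ with

$$20000\,r\,s^r\le h^6 .\tag{14}$$

Since $s^r\le e^{-rh/2}$, one can take $r=O(h^{-1}\log(2/h))$. We sample the frequencies $\omega_l=(2l-1)\pi/(2r)$ for $l=1,\dots,r$. The index $o=(r+1)/2$ gives $\omega_o=\pi/2$. The points $e^{\pm\hat j\omega_l}$ form the set $\Omega=\{z:z^{2r}=-1\}$.

Every function $F:\Omega\to\mathbb C$ has a unique expansion $(1-z^{-1})F(z)=\sum_{n=1}^{2r}F_nz^{-n}$ on $\Omega$. Define

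$$N(F)=s^r\sum_{n\le r}|F_n|^2+s^{-r}\sum_{n>r}|F_n|^2,\qquad \Psi(F)=2|F(\hat j)|^2-rN(F).$$

*Lemma 6.1:*

(a) For all $F,G:\Omega\to\mathbb C$,
$$\operatorname{Re}\sum_{z\in\Omega}|1-z|^2F(z)G(z)\le r\,[N(F)+N(G)].$$

(b) For every node $i$ and candidate $b$, $\sum_{j\ne i}\Psi(y_j)\ge0$, with equality only if $b$ is exact.

*Proof:* (a) On the unit circle, $|1-z|^2=-z(1-z^{-1})^2$. For $1\le k<4r$, the sum $\sum_{z\in\Omega}z^{-k}$ is $-2r$ if $k=2r$ and is zero otherwise. The sum in (a) therefore equals $2r\sum_nF_nG_{2r+1-n}$. Exactly one of the two indices in each product is at most $r$. Apply $2|pq|\le s^r|p|^2+s^{-r}|q|^2$, with $p$ the coefficient having that index.

(b) Write $\|v\|_i^2=\sum_{j\ne i}|v_j|^2$ and $\mu=\|y(\hat j)\|_i$. Then $\|Y(z)\|_F=\sqrt2\,\|y(z)\|_i$. Since $L_0$ and $L_1$ are real and $\|S\|\le1$, identity (5) at $z=\hat j$ gives

$$\big(\|L_1\|_F^2+\|L_0\|_F^2\big)^{1/2}=\|\hat jL_1+L_0\|_F\le4\sqrt2\,\mu.\tag{15}$$

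On the circle $|z|=s$ we have $\|(zI-S)^{-1}\|\le2/h$ and $|1-z^{-1}|\le3$. By (5) and (15), on this circle

$$\|(1-z^{-1})y(z)\|_i\le48\sqrt2\,\mu/h^2 .$$

The resolvent of $S$ has at most a simple pole at $1$. Hence $(1-z^{-1})y(z)=\sum_{n\ge1}y^{(n)}z^{-n}$ for $|z|>\gamma$. Cauchy's estimate gives $\|y^{(n)}\|_i\le48\sqrt2\,\mu s^n/h^2$, and so

$$\sum_{n>k}\|y^{(n)}\|_i\le96\sqrt2\,\mu\,s^k/h^3\qquad(k\ge0).\tag{16}$$

On $\Omega$, the $n$th coefficient of the finite expansion is $\sum_{q\ge0}(-1)^qy^{(n+2rq)}$. Use (16) with $k=0$ for the coefficients with $n\le r$, and with $k=r$ for the others. By (14),

$$r\sum_{j\ne i}N(y_j)\le4\cdot96^2\,r s^rh^{-6}\mu^2\le1.9\,\mu^2 .$$

Thus $\sum_{j\ne i}\Psi(y_j)\ge\mu^2/10$. If $\mu=0$, then $b$ is exact by (15) and Lemma 4.1. ∎

For a candidate $b$ and a stack of candidates $\mathbf d=(d^1,\dots,d^r)$, define a function on $\Omega$ by

$$F_{ij}[b,\mathbf d](z)=c_{ij}(b,d^l;z)\quad\text{at }z=e^{\pm\hat j\omega_l}.$$

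The number $\Psi(F_{ij}[b,\mathbf d])$ is a real quadratic form in each of $b$ and $\mathbf d$, so it is bilinear in $bb^T$ and $\mathbf d\mathbf d^T$.

Let $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_m)$, where each $\mathbf Z_j$ is a symmetric matrix with $r\times r$ blocks $Z_j^{ll'}$ of order $m+1$. The data then define linear maps $\mathcal N_i$, with symmetric matrix values, such that

$$b^T\mathcal N_i(\mathbf Z)\,b=\sum_{j\neq i}\ \sum_{\text{factors }\mathbf d\text{ of }\mathbf Z_j}\Psi\big(F_{ij}[b,\mathbf d]\big)$$

whenever all $\mathbf Z_j\succeq0$.

*Theorem 6.1:* Let $A$ be $\gamma$-contractive and let the odd integer $r$ satisfy (14). The semidefinite system

$$\mathbf Z_i\succeq0,\qquad Z_i^{ol}=(Z_i^{ol})^T\succeq0,\qquad (Z_i^{oo})_{00}\ge1,\qquad\mathcal N_i(\mathbf Z)\succeq0,$$

imposed for all $i$ and $l$, is feasible. Every solution satisfies the conclusion of Theorem 5.1 with $Z_i=Z_i^{oo}$.

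*Proof:* Let $\mathbf d_j$ be the stack with entries $d_j^l=\alpha_j/(\sigma_j\phi_j(e^{\hat j\omega_l}))$, and put $\mathbf Z_j^\star=\mathbf d_j\mathbf d_j^T$. By (4), $F_{ij}[b,\mathbf d_j]=y_j$ on $\Omega$. Each block of $\mathbf Z_j^\star$ is a positive multiple of $\alpha_j\alpha_j^T$. By Lemma 6.1(b), a large multiple of $\mathbf Z^\star$ is feasible.

Let $\mathbf Z$ be any solution, and fix $i\neq j$. For each factor $\mathbf b=(b^1,\dots,b^r)$ of $\mathbf Z_i$, set

$$F_{\mathbf b}=F_{ij}[b^o,\mathbf d_j],\qquad G_{\mathbf b}=F_{ji}[d_j^o,\mathbf b].$$

Take $z=e^{\pm\hat j\omega_l}$ and put $g=C_{ij}(z)\alpha_j$. By (3), $\sum_{\mathbf b}F_{\mathbf b}(z)G_{\mathbf b}(z)$ is a positive multiple of $g^TZ_i^{ol}\bar g$, so it is nonnegative. At $z=\pm\hat j$ we have $|1-z|^2=2$ and

$$F_{\mathbf b}(z)G_{\mathbf b}(z)=|F_{\mathbf b}(\hat j)|^2=|G_{\mathbf b}(\hat j)|^2 .$$

Sum Lemma 6.1(a) over $\mathbf b$, and discard the nonnegative terms with $z\ne\pm\hat j$. This gives

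$$\sum_{\mathbf b}\big[\Psi(F_{\mathbf b})+\Psi(G_{\mathbf b})\big]\le0 .$$

Summing over $i\ne j$, we obtain

$$\sum_i\sum_{\mathbf b}(b^o)^T\mathcal N_i(\mathbf Z^\star)\,b^o\ \le\ -\sum_j(d_j^o)^T\mathcal N_j(\mathbf Z)\,d_j^o\ \le\ 0 .$$

By Lemma 6.1(b), every $b^o$ is exact. These vectors are factors of $Z_i^{oo}$, so (11) follows as before. ∎

*Remark 2:* By Lemma 3.1, the theorem applies to every weight matrix of the type in [1] with spectral radius at most one, including all those on which phase pruning fails. It also allows directed links and negative weights.

## VII. RESULTS ON SHARPNESS

The following pairs of networks produce identical data, so no method can distinguish them.

*Theorem 7.1:*

(a) For each $\omega\in(0,\pi)$, there are two symmetric, doubly stochastic networks with positive diagonals and different connected topologies that have the same spectrum at $\omega$ under unit white noise.

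(b) For each $\omega\in(0,\pi/4)$, two different stable, connected, symmetric networks can have the same spectra at $\omega$ and $\pi-\omega$.

(c) For each $\omega\in(0,\pi/2)$, two stable nonreversible networks with different link weights can have the same spectra at $\omega$ and $\pi-\omega$.

*Proof:* Write $c=\cos\omega$ and $z_0=e^{\hat j\omega}$.

(a) Choose $a$ with $(1-c)/4<a<\min\{1/2,(1-c)/2\}$. Let $A$ be the four-cycle with link weights $a$ and self weights $1-2a$. Put

$$v=(1,-1,1,-1)^T,\qquad t=(4a+c-1)/2,\qquad B=A+tvv^T.$$

Since $0<t<a$, the matrix $B$ is positive and doubly stochastic, so its graph is complete. The two matrices agree on $v^\perp$, and their eigenvalues on $v$ add up to $2c$. Hence $(A-cI)^2=(B-cI)^2$. The claim follows from $\Phi(z_0)^{-1}=(A-cI)^2+(1-c^2)I$.

(b) Choose $p,q>0$ with $p^2+q^2=\cos2\omega$ and $p+q<1$. Let

$$A=\begin{bmatrix}p&q\\q&p\end{bmatrix},\qquad B=\begin{bmatrix}-p&q\\q&-p\end{bmatrix}.$$

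Drive $A$ with unit white noise. Give both nodes of $B$ the noise spectrum $|z+p-q|^2/|z-p-q|^2$. The output spectra agree on the eigenvector $(1,1)^T$. They agree on $(1,-1)^T$ when $|z^2-(p+q)^2|=|z^2-(p-q)^2|$. This holds at $z=\pm z_0$, because $\operatorname{Re}z_0^2=p^2+q^2$.

(c) For $a>0$, let

$$A_a=\begin{bmatrix}1/2&a\\-a&-1/2\end{bmatrix},\qquad f_1=|z+\tfrac12|,\qquad f_2=|z-\tfrac12|,\qquad \phi_k=a/f_k .$$

The number $|z_0^2-\frac14|$ lies in $(\frac34,\frac54)$. Choose $a\ne a'$ with squares in this interval and with $aa'=|z_0^2-\frac14|$. The eigenvalues of $A_a$ satisfy $\lambda^2=\frac14-a^2$, so $A_a$ and $A_{a'}$ are both stable.

At $z=\pm z_0$ we have $f_1f_2=aa'$. For either network, the entries of $K=\Phi^{-1}$ are then

$$K_{11}=(a+a')f_2,\qquad K_{22}=(a+a')f_1,\qquad K_{12}=f_2\,(z+\tfrac12)-f_1\,(\bar z-\tfrac12).$$

Hence the two spectra agree. ∎

## VIII. CONCLUSION

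Two frequencies determine every reversible network with eigenvalues in $(-1,1]$, whatever its row sums and noise spectra. A semidefinite program finds the weights, with an error linear in the error of the data. Without reversibility, a number of frequencies controlled only by the gap $1-\gamma$ suffices.

We do not know whether this dependence on $\gamma$ is necessary. The examples in Theorem 7.1(b) and (c) use negative weights, so more may be true for nonnegative matrices. The higher order agents of [2] are not covered here.

## REFERENCES

[1] S. Talukdar, D. Deka, S. Attree, D. Materassi and M. Salapaka, "Learning the exact topology of undirected consensus networks," arXiv:1710.00032, 2017.

[2] S. Talukdar, D. Deka, H. Doddi, D. Materassi, M. Chertkov and M. V. Salapaka, "Physics informed topology learning in networks of linear dynamical systems," *Automatica*, vol. 112, 108705, 2020.

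[3] H. Doddi, D. Deka, S. Talukdar and M. Salapaka, "Efficient and passive learning of networked dynamical systems driven by non-white exogenous inputs," *AISTATS*, 2022.

[4] D. Materassi and M. V. Salapaka, "On the problem of reconstructing an unknown topology via locality properties of the Wiener filter," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[5] S. Shahrampour and V. M. Preciado, "Topology identification of directed dynamical networks via power spectral analysis," *IEEE Trans. Automatic Control*, vol. 60, 2015.

[6] A. Rayas, J. Cheng, R. Anguluri, D. Deka and G. Dasarathy, "Learning networks from wide-sense stationary stochastic processes," arXiv:2412.03768, 2024.

[7] Y. Hua, S. An and Y. Xiang, "Blind identification of FIR MIMO channels by decorrelating subchannels," *IEEE Trans. Signal Processing*, vol. 51, 2003.

[8] L. Vandenberghe and S. Boyd, "Semidefinite programming," *SIAM Review*, vol. 38, 1996.

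[9] A. W. Tucker, "Dual systems of homogeneous linear relations," in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.
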